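\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\begin{document}

\title{Relative Entropy from a Single Update of Many Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Caticha's theorem that locality, coordinate
invariance and subsystem independence force candidate posteriors to be ranked
by their entropy relative to the prior. The proof applies the locality axiom
to one event in a system of many independent copies, and then uses the
independence axiom to return to a single copy. Its main tool is the weak law
of large numbers. No additive form for the entropy has to be derived, nothing
is differentiated, and no functional equation is solved. Discrete and
continuous variables are covered by the same argument. Differentiability of
the ranking functional is weakened to upper semicontinuity, and coordinate
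invariance is not used.
\end{abstract}

\section{Introduction}

The method of maximum relative entropy, ME, updates a prior distribution when
new information restricts the family of allowed posteriors. It ranks the
members of the family and selects the best. Caticha \cite{Caticha03} argued
that three axioms, each naming something that an update should leave alone,
determine the ranking completely. The purpose of this paper is to prove that
theorem by a shorter route.

The program of imposing axioms on the updating rule goes back to Shore and
Johnson \cite{ShoreJohnson80} and was developed by Skilling \cite{Skilling88}
and Csisz\'{a}r \cite{Csiszar91}. The proof in \cite{Caticha03} has four
stages. Locality is used to write the entropy as an integral of an unknown
function, coordinate invariance removes two arguments of that function, a
second use of locality identifies the prior, and independence gives a third
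order differential equation. Vanslette \cite{Vanslette17} showed that
coordinate invariance can be dropped. His derivation and the related one in
\cite{Caticha21} are the simplest we know from these axioms. They still begin
by reducing the entropy to a local form, which is then determined by
variational arguments with Lagrange multipliers. More recently Tr\'{e}sor, van
de Laar and de Vries \cite{Tresor26} have treated rankings on general spaces
under different axioms. They use Debreu's additive representation theorem,
functional equations, and a limit from finite spaces.

All these derivations first find a formula for the unknown functional. We
shall compare two distributions directly. Suppose $p$ is closer to the prior
than $q$ is, in the sense of relative entropy. Take many copies of the system
and consider the event that the outcome is typical either of $p$ or of $q$.
According to $q$ this event is almost certain. But nearly all of its prior
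weight lies on outcomes typical of $p$. If we update on the probability that
$q$ gives to the event, locality therefore selects a posterior in which each
copy is distributed almost as $p$. This posterior has been preferred to the
copies of $q$, and independence transfers the preference to a single copy.

The use of many copies is old \cite{Campenhout81, TTL84}. The closest
antecedents of our argument are the characterizations of the numerical value
of relative entropy by Matsumoto \cite{Matsumoto10} and by Wilming, Gallego
and Eisert \cite{Wilming17}, recently extended by Longo \cite{Longo26}. From
them we borrow the plan of converting many copies of one distribution into
approximate copies of another, and then passing to marginals by continuity.
What is added here is that a single update prescribed by locality performs the
whole conversion. This is why their assumptions of data processing and
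numerical additivity are not needed.

Section 2 states the axioms and the theorem, and Section 3 contains the whole
proof. Section 4 collects remarks on the hypotheses and on other
axiomatizations; the proof does not depend on them. We conclude in Section 5.

\section{Entropy as a ranking}

A system is a space $X$, discrete or continuous, with a normalized prior
$m(x)>0$. Distributions are densities with respect to a measure $dx$, and
integrals are sums when $X$ is discrete. The theory is to apply to a class of
systems that contains the finite ones and is closed under products.

For each system the distributions $p$ are ranked by a functional $S[p|m]$ with
real values; we also allow the value $-\infty $. New information is a family
$K$ of distributions, and $p$ is \emph{selected} from $K$ if it maximizes $S$
in $K$. As in \cite{Caticha03}, the family need not be linear or convex, and
there may be several selected posteriors.

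The derivation in \cite{Caticha03} takes $S$ to be differentiable. We only ask
that it be upper semicontinuous: for every $s$,
\begin{equation}
\{p:S[p|m]\geq s\}\quad \text{is closed in the distance}\quad \Vert
p-p^{\prime }\Vert =\int dx\,|p-p^{\prime }|~.  \label{usc}
\end{equation}
Section 4.1 shows that, for the distributions to which the variational
calculus applies, continuity under uniform convergence serves equally well.

We now recall the axioms. As Uffink \cite{Uffink95} has stressed, their
mathematical reading matters, so after each we say exactly what will be used.

\textbf{Axiom 1: Locality.} \emph{Information confined to one domain does not
alter the probabilities conditional on being outside it.}

\noindent Partition $X$ into cells $C_{1},\ldots ,C_{k}$ of positive prior
probability, and suppose the information is just $p(C_{j})=a_{j}$ for all $j$.
Because of normalization these constraints can be written without mentioning
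any one given cell. The probabilities conditional on that cell are therefore
not updated. This holds for every cell, so the method returns
\begin{equation}
\sum_{j}a_{j}\,m(x|C_{j})\quad \text{as the one selected posterior.}
\label{jeffrey}
\end{equation}
This is Jeffrey's rule \cite{Jeffrey65}, and it is all we use of locality. The
case $k=1$ says that when there is no information the prior is selected.

\textbf{Axiom 2: Coordinate invariance.} \emph{Relabeling the points of }$X$
\emph{does not alter the ranking.}

\noindent We make no use of this axiom.

\textbf{Axiom 3: Subsystem independence.} \emph{Systems that are independent
in the prior, and about which we receive separate information, may be updated
apart or together with the same result.}

\noindent That is, if $p_{1}$ is selected from $K_{1}$ with prior $m_{1}$, and
$p_{2}$ is selected from $K_{2}$ with prior $m_{2}$, then with prior
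$m_{1}m_{2}$
\begin{equation}
p_{1}p_{2}\quad \text{is selected from}\quad \{\text{joint distributions with
marginals in }K_{1}\text{ and }K_{2}\}~.  \label{product}
\end{equation}
By induction the same holds for any finite number of systems. Nothing else is
assumed about how the functionals of different systems are related.

The conclusion is stated in terms of the relative entropy $-D$, where
\begin{equation}
D[p]=\int dx\,p(x)\log \frac{p(x)}{m(x)}\in \lbrack 0,\infty ]~.
\end{equation}

\textbf{Theorem.} \emph{If }$S$ \emph{satisfies (\ref{usc}), (\ref{jeffrey})
and (\ref{product}), then for every system and all distributions }$p$
\emph{and }$q$\emph{,}
\begin{equation}
S[p|m]\geq S[q|m]\quad \Longleftrightarrow \quad D[p]\leq D[q]~.
\label{theorem}
\end{equation}

\noindent Thus $S$ is a strictly increasing function of the relative entropy,
and under any constraints whatever the two select the same posteriors. Nothing
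more can be determined, since the axioms do not distinguish $S$ from, say,
$e^{S}$.

\section{The proof}

We need three standard facts. First, by Jensen's inequality, $D$ is convex and
vanishes only at $m$. Second, $D$ is lower semicontinuous; this is Fatou's
lemma, since $y\log y\geq -1/e$. Third, the weak law of large numbers: if
$x_{1},\ldots ,x_{n}$ are drawn independently from $p$, the average of $\log
(p(x_{i})/m(x_{i}))$ tends to $D[p]$ in probability. This includes the case
$D[p]=\infty $, because the negative part of the logarithm has finite mean.

Sections 3.1 and 3.2 prove the following statement, and Section 3.3 deduces
the theorem from it.

\textbf{Lemma.} \emph{If }$D[p]<D[q]$\emph{, then }$p$ \emph{is a limit of
distributions }$r_{n}$ \emph{with }$S[r_{n}|m]>S[q|m]$\emph{.}

\subsection{Locality applied to many copies}

Choose $b$ and $c$ with $D[p]<b<c<D[q]$, and put $M=e^{nb}$ and $N=\lceil
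e^{nc}\rceil $. As $n\rightarrow \infty $ we have $M\rightarrow \infty $ and
$M/N\rightarrow 0$. On $X^{n}$ write $p^{n}=p(x_{1})\cdots p(x_{n})$, and
similarly $q^{n}$ and $m^{n}$. By the law of large numbers the ratios
$F=p^{n}/m^{n}$ and $G=q^{n}/m^{n}$ satisfy
\begin{equation}
p^{n}(F\leq M)\rightarrow 1\quad \text{and}\quad q^{n}(G\geq N)\rightarrow 1~.
\label{lln}
\end{equation}

Add to the $n$ copies a fair die with faces $u=0,\ldots ,N-1$. It serves to
accept an outcome with a prescribed probability, as in rejection sampling
\cite{vonNeumann51}. The joint prior is $\mu =m^{n}/N$, and $Q=q^{n}/N$
describes $n$ copies of $q$ together with the fair die. Our event is
\begin{equation}
C=\left\{ (x,u):\frac{u}{N}\leq \frac{F(x)}{M}+\frac{G(x)}{N}\right\} .
\end{equation}
For each $x\in X^{n}$ the fraction $T(x)$ of faces with $(x,u)\in C$ obeys
\begin{equation}
\min \left\{ 1,\frac{F}{M}+\frac{G}{N}\right\} \leq T\leq \frac{F}{M}+\frac{
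G+1}{N}~.  \label{T}
\end{equation}
Let $\tau =\mu (C)$ and $a=Q(C)$. Integrating the upper bound against $m^{n}$
and the lower bound against $q^{n}$ gives
\begin{equation}
0<\tau \leq \frac{1}{M}+\frac{2}{N}\rightarrow 0\quad \text{and}\quad a\geq
q^{n}(G\geq N)\rightarrow 1~.  \label{tau}
\end{equation}

Take $n$ large enough that $\tau <1$, and update $\mu $ with the information
that $C$ has probability $a$. By (\ref{jeffrey}) the one selected posterior is
$\rho =a\,\mu (\cdot |C)+(1-a)\,\mu (\cdot |C^{c})$. Summed over the die, it
is
\begin{equation}
\bar{\rho}=m^{n}\left( a\,\frac{T}{\tau }+(1-a)\,\frac{1-T}{1-\tau }\right) .
\label{rhobar}
\end{equation}
Where $F\leq M$ we have $T\geq F/M$, and so by (\ref{tau})
\begin{equation}
\bar{\rho}\geq \kappa \,p^{n}\quad \text{on }\{F\leq M\},\quad \text{with}
\quad \kappa =\frac{a}{1+2M/N}\rightarrow 1~.  \label{lower}
\end{equation}
Since both $\bar{\rho}$ and $p^{n}$ are normalized, and $\kappa \leq 1$,
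\begin{equation}
\Vert \bar{\rho}-p^{n}\Vert =2\int dx\,(p^{n}-\bar{\rho})_{+}\leq 2(1-\kappa
)+2\,p^{n}(F>M)\rightarrow 0~.
\end{equation}
Eq.~(\ref{rhobar}) is symmetric in $x_{1},\ldots ,x_{n}$, so all $n$ copies
have the same marginal $r_{n}$. Taking marginals does not increase distances,
hence $r_{n}\rightarrow p$.

\subsection{Independence and the return to one copy}

Since $p\neq q$, for large $n$ we have $r_{n}\neq q$ and therefore $\rho \neq
Q$. But $Q$ also gives probability $a$ to $C$, and $\rho $ was the only
distribution selected under that constraint. Thus
\begin{equation}
S[\rho |\mu ]>S[Q|\mu ]~.  \label{strict}
\end{equation}

Suppose that $S[r_{n}|m]\leq S[q|m]$. Then $q$ is selected from the family
$K=\{q,r_{n}\}$. Impose $K$ on each copy and impose nothing on the die, which
by itself would remain fair. By (\ref{product}), $Q$ is selected from the
joint distributions whose marginal on each copy lies in $K$. One of these is
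$\rho $, which contradicts (\ref{strict}). Therefore $S[r_{n}|m]>S[q|m]$, and
the lemma is proved.

\subsection{The ranking}

Fix $q\neq m$, so that $D[q]>0$. Let $W$ be the set of distributions ranked
strictly above $q$, and $\overline{W}$ its closure. By the lemma
$\overline{W}$ contains every $p$ with $D[p]<D[q]$. It then also contains
every $p$ with $D[p]=D[q]$. Indeed, if this value is finite, $p$ is the limit
as $t\downarrow 0$ of $(1-t)p+tm$, for which $D\leq (1-t)D[q]$. If it is
infinite, $p$ is the limit as $k\rightarrow \infty $ of the normalized
truncations $\min \{p,km\}$, for which $D$ is finite. By (\ref{usc}) no member
of $\overline{W}$ ranks below $q$, so
\begin{equation}
D[p]\leq D[q]\quad \Longrightarrow \quad S[p|m]\geq S[q|m]~.  \label{weak}
\end{equation}
This also holds for $q=m$, since then $p=m$.

Finally let $D[p]<D[q]$. We have just seen that $q$ itself lies in
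$\overline{W}$, so by the lower semicontinuity of $D$ some $r\in W$ has
$D[r]>D[p]$. Applying (\ref{weak}) to $p$ and $r$ gives $S[p|m]\geq
S[r|m]>S[q|m]$. Together with (\ref{weak}) this proves (\ref{theorem}).

\section{Remarks}

\subsection{On continuity}

Relative entropy itself satisfies the hypotheses of the theorem. Condition
(\ref{usc}) is the lower semicontinuity of $D$. Displaying the prior as a
second argument, (\ref{jeffrey}) and (\ref{product}) follow from the chain
rules
\begin{align}
D[p|m]& =\sum_{j}a_{j}\log \frac{a_{j}}{m(C_{j})}+\sum_{j}a_{j}\,D\big[p(\cdot
|C_{j})\,\big|\,m(\cdot |C_{j})\big]~, \\
D[p|m_{1}m_{2}]& =D[p_{1}|m_{1}]+D[p_{2}|m_{2}]+D[p|p_{1}p_{2}]~,
\end{align}
where $a_{j}=p(C_{j})$, and $p_{1}$ and $p_{2}$ are the marginals of $p$.

Our choice of distance does not conceal a hypothesis stronger than the
differentiability assumed in \cite{Caticha03}. Call $p$ \emph{regular} if
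$p/m$ is bounded above and away from zero. These are the distributions at
which arbitrary uniformly small variations of $p/m$ are allowed. Suppose $S$
and the axioms are given only for regular distributions, and (\ref{usc}) is
assumed only for uniform convergence of $p/m$, as holds for any $S$ that is
differentiable in the uniform norm. Then (\ref{theorem}) holds for all regular
$p$ and $q$, by the same proof.

To check this let $f=p/m$ and $g=q/m$. Now $0<a<1$, so $Q$, $\rho $ and
$r_{n}$ are regular. Integrating (\ref{lower}) over $x_{2},\ldots ,x_{n}$
gives
\begin{equation}
\frac{r_{n}}{m}\geq \kappa \,f\cdot p^{n-1}\left( f(x_{2})\cdots f(x_{n})\leq
\frac{M}{\sup f}\right) ,
\end{equation}
and the last probability tends to $1$. Integrating (\ref{rhobar}) with the
upper bound in (\ref{T}) gives
\begin{equation}
\frac{r_{n}}{m}\leq \frac{f+(g+1)M/N}{M\tau }+\frac{1-a}{1-\tau }~,
\end{equation}
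where $M\tau \geq p^{n}(F\leq M)\rightarrow 1$. Hence $r_{n}/m\rightarrow f$
uniformly. The mixtures in Section 3.3 also converge uniformly, and the
truncations are not needed.

Some continuity is necessary if distributions with zeros are to be ranked. On
finite spaces the functional $-D[p]+\log m(\{x:p(x)>0\})$, which adds a term
of Hartley type \cite{Aczel74}, satisfies (\ref{jeffrey}) and (\ref{product}).
Yet for a uniform prior on three points it places $(\frac{1}{2},\frac{1}{2}
,0)$ below strictly positive distributions with slightly larger $D$.

\subsection{On linear constraints}

Axiom 3 is stated in \cite{Caticha03} for arbitrary information about each
subsystem. The proof there uses the instance in which both marginals are
fixed, and takes the same integrand to serve for all spaces. We have used
instead the instance of a choice between two distributions. Some assumption
that reaches beyond selections from convex families is unavoidable if the
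whole ranking is to be determined. On a two-point space a convex family is an
interval, and all continuous functionals that rise strictly up to $m$ and fall
strictly after it make the same selections from intervals.

One may nevertheless wish to grant (\ref{product}) only for constraints on
finitely many expected values. The same construction then still identifies the
selected posteriors, and it needs no continuity at all.

\textbf{Proposition.} \emph{Assume (\ref{jeffrey}), and assume (\ref{product})
only for such constraints. Let }$K=\{p:\int dx\,p\,h=A\}$\emph{, where }
$h:X\rightarrow \mathbb{R}^{k}$ \emph{is bounded and }$A$ \emph{is interior to
the set of possible expected values. Then any }$q$ \emph{selected from }$K$
\emph{minimizes }$D$ \emph{in }$K$\emph{.}

Suppose instead that $p\in K$ has $D[p]<D[q]$. Distributions with finite $D$
are dense, so we can choose such $s_{0},\ldots ,s_{k}$ whose expected values
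of $h$ are the vertices of a simplex with $A$ in its interior. For small $t>0$
the mixtures $p_{j}=(1-t)p+ts_{j}$ have the same property, and
$D[p_{j}]<D[q]$. Carry out Section 3.1 for every $p_{j}$, with common $b$, $c$
and $n$, to obtain events $C_{j}$, posteriors $\rho _{j}$ and marginals
$r_{j}$. For large $n$ each $\rho _{j}$ differs from $Q$, and there are
positive weights $\lambda _{j}$, adding to one, with $\sum_{j}\lambda
_{j}r_{j}\in K$.

Now adjoin $j$ as one more independent variable, with prior $\lambda _{j}$.
Constrain the cells $C_{j}\times \{j\}$ and $C_{j}^{c}\times \{j\}$ to have
the probabilities they have under $\lambda _{j}Q$. By (\ref{jeffrey}) the
joint distribution $\lambda _{j}\rho _{j}$ ranks strictly above $\lambda
_{j}Q$. But its marginal on each copy lies in $K$, and by (\ref{product})
$\lambda _{j}Q$ is selected from the distributions with that property. This
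contradiction proves the proposition.

\subsection{Comparison with other derivations}

The law of large numbers has appeared in this setting before. In
\cite{Caticha07} agreement with it is required of the inference method, in
order to choose among a one-parameter family of entropies already derived. In
\cite{Campenhout81} the information is modeled as a sample average, and
maximum entropy arises as a limit of conditioning. Here neither step is taken.
The copies are simply one of the composite systems to which Axiom 3 applies,
and the constraints in the theorem need have no frequency interpretation.

The theorems in \cite{Matsumoto10, Wilming17, Longo26} cover quantum states
and determine the value of a divergence up to a constant factor. They assume
that it is monotone under every channel and numerically additive on products,
and \cite{Wilming17, Longo26} also assume a numerical superadditivity
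inequality. The axioms of updating supply none of these directly, because they
speak only of which distributions are selected. Section 3 works with
selections throughout, and for that reason never has to construct a numerical
scale.

\section{Conclusions}

Relative entropy enters the proof at one place, eq.~(\ref{lln}), as the rate
at which a likelihood ratio grows. Locality turns a comparison of two such
rates into a preference between distributions for many copies, and
independence turns this into a preference for one copy. The additive form of
the entropy, its dependence on the ratio $p/m$ and its coordinate invariance,
which are intermediate steps or hypotheses in \cite{Caticha03}, can all be
read off from the result.

\end{document}
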